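# A Sharp Independence Threshold for the Permutation Importance Measure in Random Forest Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The permutation importance of a Random Forest is known to be asymptotically unbiased when the features are mutually independent and the forest is consistent. We ask how much of this independence is needed. Suppose that any $k$ features are independent, that the regression function has interactions of order at most $s$, and that each tree has at most $t$ leaves. We show that the threshold lies at $k=s+\log_2 t$. Above it, the bias caused by dependence decays exponentially in the excess, for all marginal distributions, splitting rules and dimensions. One unit below it, a consistent CART forest can rank an uninformative variable above the variables that carry the signal. In particular, neither pairwise independence nor any other fixed degree of independence is sufficient.

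## 1. Introduction

The Random Forest [3] averages decision trees grown on random subsamples. Besides predictions, it reports a permutation importance for each variable. The variable is shuffled among the observations that a tree has not seen, and the resulting increase in squared error is averaged over the trees.

Dependent features can distort this measure [8, 14], and much of its theory therefore assumes independence. A population version was studied in [6]. Ramosaj and Pauly [12] showed that the empirical measure is unbiased for uninformative variables and asymptotically unbiased for informative ones. Consistency [13] and a central limit theorem [5] followed. Bénard, Da Veiga and Scornet [1] allow dependence and identify the limit of the measure. They work in fixed dimension, with a density bounded above and below and with consistent trees that are not fully grown.

Our question comes from a detail of [12]. Its assumption (A3) asks only for *pairwise* independent features, whereas its proof uses mutual independence, which [5] assumes explicitly. Between the two lies $k$-wise independence, the property of a random row of an orthogonal array of strength $k$. Such designs can be singular with respect to the product of their marginals, so that permuted observations leave the support of the data. For which $k$ does the permutation importance remain valid?

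We give a two-sided answer. First, we bound the bias in finite samples and show that dependence becomes harmless as $k-s-\log_2t\to\infty$. This covers fully grown trees and also yields uniform consistency without any condition on the dimension. Secondly, we show that CART forests can fail at $k=s+\log_2t-1$.

The main tool is a new bound for trees under limited independence. For fair binary features, it is standard that $k$-wise independence determines the leaf probabilities up to a total error of order $t2^{-k}$, because deep leaves have small mass [7]. This argument breaks down for continuous features, where a leaf can be deep and heavy at once. The error bound $2^{-\Omega(k)}$ for a single box [4] then gives a sufficient condition of the form $k\ge C\log_2 t$. We obtain the optimal constant $C=1$, with a transition window of bounded width, for arbitrary marginals.

## 2. Model Framework and Tree Partitions

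Let $\mathcal D_n$ consist of $n$ iid copies of $(\mathbf X,Y)$, where
$$Y=m(\mathbf X)+\epsilon,\qquad \mathbf X\in[0,1]^p,$$
and $\epsilon$ is independent of $\mathbf X$ with mean zero and variance $\sigma^2<\infty$. All parts of the model may depend on $n$. A variable is *uninformative* if $m$ does not depend on it.

Write $\mu$ for the law of $\mathbf X$, $\nu$ for the product of its marginals, and $\mu(f)=\int f\,d\mu$. The features are *$k$-wise independent* if every set of at most $k$ of them is independent. A function has *order at most $s$* if it is a sum of bounded measurable functions of at most $s$ coordinates each. Additive functions have order one, and functions of $s$ informative variables have order at most $s$. Under $k$-wise independence,
$$\mu(f)=\nu(f)\quad\text{for every } f \text{ of order at most } k. \tag{1}$$
Applying (1) to a squared difference shows that, for $k\ge2s$, the law of the data identifies $m$ among functions of order at most $s$, up to $\nu$-null sets.

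A *tree* arises from $[0,1]^p$ by repeatedly cutting a cell in two along one coordinate. Its leaves are boxes $R=R_1\times\dots\times R_p$. We also call a function a tree if it is constant on each leaf.

The forest consists of trees $T_1,\dots,T_M$, driven by iid random vectors $\Theta_1,\dots,\Theta_M$ that are independent of $\mathcal D_n$. The vector $\Theta_\ell$ selects $a_n$ observations without replacement, and $T_\ell$ is a fixed function of these observations and $\Theta_\ell$. Each leaf predicts the mean of its in-bag responses, or zero if it is empty. The splitting rule is arbitrary. The finite forest, the infinite forest and the risk of the latter are
$$m_{n,M}=\frac1M\sum_{\ell=1}^MT_\ell,\qquad m_n=\mathbb E[T_1\mid\mathcal D_n],\qquad \rho_n^2=\mathbb E\,\mu\big((m_n-m)^2\big).$$

The following deterministic statement underlies our upper bounds.

**Proposition 1.** *There are absolute constants $C_0,\alpha>0$ with the following property. Let the features be $k$-wise independent, and consider a tree with at most $t$ leaves. For each leaf $R$, let $g_R$ have order at most $s$ and satisfy $|g_R|\le1$. Then*
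$$\sum_R\big|\mu(g_R\mathbf 1_R)-\nu(g_R\mathbf 1_R)\big|\le C_0\,\big(t\,2^{s-k}\big)^\alpha .$$

If the tree has depth at most $k-s$, the left side vanishes by (1). The proposition allows any depth, up to the maximum $t-1$.

## 3. Permutation Importance under Limited Independence

Let $O_\ell$ be the set of the $\gamma_n=n-a_n$ Out-of-Bag indices of tree $\ell$, and let $\pi_{j,\ell}$ be a permutation of $O_\ell$. The vector $\mathbf X_i^{\pi_{j,\ell}}$ is $\mathbf X_i$ with its $j$-th coordinate taken from observation $\pi_{j,\ell}(i)$. The permutation importance is
$$I_{n,M}(j)=\frac1{M\gamma_n}\sum_{\ell=1}^M\sum_{i\in O_\ell}\Big\{\big(Y_i-T_\ell(\mathbf X_i^{\pi_{j,\ell}})\big)^2-\big(Y_i-T_\ell(\mathbf X_i)\big)^2\Big\}.$$
Let $\mathbf X^{(j)}$ be $\mathbf X$ with $X_j$ replaced by a copy $X_j'$ that is independent of $(\mathbf X,Y)$. For a fixed bounded function $f$, put
$$J_j(f)=\mathbb E\big[(Y-f(\mathbf X^{(j)}))^2-(Y-f(\mathbf X))^2\big].$$
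As in [6, 12], the target is $I(j)=J_j(m)=\mathbb E[(m(\mathbf X)-m(\mathbf X^{(j)}))^2]$. It vanishes for uninformative variables.

**Assumptions.**

- **(A1)** The features are $k$-wise independent.
- **(A2)** The function $m$ has order at most $s$, where $s\ge1$, and $|m|\le K$.
- **(A3)** Every tree has at most $t_n$ leaves, where $t_n\ge2$.
- **(A4)** We have $\gamma_n\ge2$. The permutations have no fixed points and are, jointly with the $\Theta_\ell$, independent of $\mathcal D_n$.

Condition (A1) leaves the marginals and the dimension free. Condition (A2) limits the size of the interactions but not the number of informative variables. Condition (A3) holds with $t_n=a_n$ for fully grown trees, and (A4) is the restriction on permutations used in [12]. We abbreviate
$$\delta_n=C_0\big(t_n2^{s-k}\big)^\alpha,\qquad b_n=\mathbb E\max\{K^2,\sigma^2,Y_1^2,\dots,Y_n^2\}.$$
For fixed $K$, the sequence $b_n$ is bounded under uniformly bounded noise and is $O(\log n)$ under uniformly sub-Gaussian noise.

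Let $h_j(\mathbf x)=m(\mathbf x)-\mathbb E\,m(x_1,\dots,x_{j-1},X_j',x_{j+1},\dots,x_p)$. We first show that the importance computed from a tree is nearly linear in that tree.

**Proposition 2.** *Assume (A1) and (A2). Let $T$ be a fixed tree with at most $t_n$ leaves, and let $B\ge\max\{K,\sup|T|\}$. Then*
$$|J_j(T)-2\nu(Th_j)|\le6B^2\delta_n. \tag{2}$$
*If $k\ge2s$, then $I(j)=2\mu(h_j^2)\le2K^2$ and*
$$\big|J_j(T)-I(j)-2\mu\big((T-m)h_j\big)\big|\le10B^2\delta_n. \tag{3}$$

Because of this linearity, our main result involves only the risk of the forest. The individual trees need not be consistent.

**Theorem 1.** *Assume (A1)–(A4). The following hold for all $n$, $M$ and $p$.*

*(i) If variable $j$ is uninformative, then $|\mathbb E[I_{n,M}(j)]|\le6b_n\delta_n$.*

*(ii) If $k\ge2s$, then for every $j$,*
$$|\mathbb E[I_{n,M}(j)]-I(j)|\le10b_n\delta_n+\sqrt{2I(j)}\,\rho_n .$$

*(iii) If $k\ge\max\{2s,\log_2t_n\}$, then*
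$$\mathbb E\max_{j\le p}|I_{n,M}(j)-I(j)|\le10b_n\delta_n+2K\rho_n+\frac{2b_n}{\sqrt M}+100\,b_n\sqrt{\frac{\log_2t_n}{\gamma_n}} .$$

For bounded responses, the term $b_n\delta_n$ vanishes as soon as
$$k-s-\log_2t_n\longrightarrow\infty. \tag{4}$$
For sub-Gaussian noise, an excess of $C\log\log n$ suffices, with an absolute constant $C$. Uninformative variables then have vanishing expected importance, whether or not the forest is consistent.

If the bound in (iii) is of smaller order than the least positive $I(j)$, then thresholding at half that value recovers $\{j:I(j)>0\}$ with probability tending to one. The dimension enters this bound only through $\rho_n$.

For mutually independent features, we may take $s=p$ and let $k\to\infty$. Parts (i) and (ii) then give the conclusion of [12, Theorem 1].

## 4. Sharpness of the Threshold

We now show that (4) cannot be relaxed. Fix $s\ge2$, and let $d\ge1$ and $\theta\in[1/2,1]$, both possibly depending on $n$. There are $p=s+d+1$ binary features
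$$\mathbf X=(V_1,\dots,V_s,W_1,\dots,W_d,Z),$$
which we code by $\pm1$. Their law is the classical parity construction
$$\mu(\{\mathbf x\})=2^{-p}(1+\theta\,x_1x_2\cdots x_p).$$
Summing out any coordinate gives the uniform distribution. The features are therefore $k$-wise independent with $k=s+d$. Let $|\epsilon|\le1$ and
$$m(\mathbf X)=V_1\cdots V_s+\beta\,(W_1+\dots+W_d),\qquad \beta=\frac1{2d}.$$
Then (A2) holds with $K=3/2$, the variable $Z$ is uninformative, and
$$I(V_i)=2,\qquad I(W_i)=2\beta^2,\qquad I(Z)=0.$$

We use the CART rule. Among the cuts along $v_{try}$ candidate features that leave observations on both sides, it maximizes the decrease in empirical variance.

**Theorem 2.** *In this model, assume (A4) and $d^32^d/a_n\to0$. Grow CART trees with $v_{try}=p$ level by level to $t_n=2^{d+1}$ leaves, so that $k=s+\log_2t_n-1$. Then, uniformly in $i$ and $M$,*
$$\mathbb E[I_{n,M}(V_i)]=o(1),\qquad \mathbb E[I_{n,M}(W_i)]=2\theta^2+2\beta^2+o(1),\qquad \mathbb E[I_{n,M}(Z)]=2\theta^2+o(1),$$
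*and $\rho_n^2=1-\theta^2+o(1)$. For $\theta=1$, the same holds for fully grown trees. The conclusions also hold for any $v_{try}\ge s+2$ if candidates are drawn among the features that vary in the cell, all of them being taken when fewer remain.*

For $\theta=1/2$, the density of $\mu$ with respect to $\nu$ lies between $1/2$ and $3/2$, and $Z$ still outranks every $V_i$. If $\theta\to1$ from below, the design has full support and the forest is consistent. Nevertheless, $Z$ asymptotically receives the importance that each $V_i$ should have, and the $V_i$ receive none.

For $\theta=1$ and fixed $d$, the model does not depend on $n$. It satisfies all five assumptions of [12], which admits features with finite support, and it violates both assertions of Theorem 1 there. Assumption (A3) of [12] should therefore be read as mutual independence. Since $d$ is arbitrary, no fixed degree of independence can replace it.

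We may also take $d=\lfloor\log_2a_n-4\log_2\log_2a_n\rfloor$. Together with Theorem 1, this places the threshold for fully grown CART forests, with fixed $s\geq 2$ and bounded responses, at $\log_2a_n+O(\log\log a_n)$.

Finally, no bounded excess in (4) works for all splitting rules. Fix $\ell\ge1$, $\theta=1$ and $d\ge2\ell$. Cut $W_1,\dots,W_\ell$ along a single path, and then cut the cell $\{W_1=\dots=W_\ell=1\}$ along all remaining $W_i$ and $Z$. This tree has $\ell+2^{d+1-\ell}\le t:=2^{d+2-\ell}$ leaves. It depends on $Z$ only in that cell, where its predictions converge to $ZW_1\cdots W_d+\beta\sum_iW_i$. Hence
$$\mathbb E[I_{n,M}(Z)]\longrightarrow2^{1-\ell}=\tfrac12\,t\,2^{s-k}.$$
In particular, Theorem 1 cannot hold with $\alpha>1$.

## 5. Conclusion

The permutation importance needs about $s+\log_2t$ degrees of independence. The number of leaves determines this requirement, however deep or unbalanced the trees are and however many features there are. The location of the threshold is sharp, but we have not determined the best rate of decay beyond it. Our proof gives an exponent $\alpha$ below $10^{-6}$, so the bounds are not intended for numerical use.

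## 6. Appendix

We prove Propositions 1 and 2, followed by Theorems 1 and 2. For Proposition 1, we bound each leaf indicator from below by a function of low order. This is the usual dual approach to limited independence [2], and one-sided bounds for leaves are also used in [9]. The order needed for a leaf is measured by a cost, which Lemma 1 compares with $\log_2t$.

Set $\kappa=1/20$ and $\eta=1/480$. For $q\ge0$ and a box $R$, define
$$c(q)=\min\{1,\ 1-\kappa(1-2q),\ 2(1+\eta)q\},\qquad q_j(R)=\mathbb P(X_j\notin R_j),\qquad c(R)=\sum_jc(q_j(R)).$$

**Lemma 1.** *For a tree with at most $t$ leaves and $0<\alpha\le1/2$, we have $\sum_R\nu(R)2^{\alpha c(R)}\le t^\alpha$.*

*Proof.* We first show that
$$(1-q)^22^{c(q)}+q^22^{c(1-q)}\le1,\qquad 0\le q\le1. \tag{5}$$
By symmetry, let $q\le1/2$, and put $y=1-2q$. Since $c\le1$, it suffices to prove $c(q)\le\log_2F$, where
$$F=\frac{1-2q^2}{(1-q)^2}=2\Big(1-\frac{2y^2}{(1+y)^2}\Big)=1+2q+\frac{q^2y}{(1-q)^2}.$$

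Suppose that $y\le1/80$. The inequality $1-x\ge4^{-x}$ on $[0,1/2]$ gives
$$\log_2F\ge1-4y^2\ge1-\kappa y\ge c(q).$$
Suppose that $y\ge1/80$. On $[0,1]$ we have $\log_2(1+x)\ge x+x(1-x)/6$, since the difference is concave and vanishes at both ends. Thus
$$\log_2F\ge\log_2(1+2q)\ge2q(1+y/6)\ge2(1+\eta)q\ge c(q).$$
This proves (5).

Now cut a cell $R$ with $\nu(R)>0$ along coordinate $j$ into $R'$ and $R''$, with $\nu(R')=(1-q)\nu(R)$. Then $q_j(R')\le q_j(R)+q$. The function $c$ is nondecreasing and concave with $c(0)=0$, hence subadditive. So $c(R')\le c(R)+c(q)$, and likewise $c(R'')\le c(R)+c(1-q)$.

By (5), no cut increases $\sum_R\nu(R)^22^{c(R)}$, and this sum equals one at the root. The Cauchy–Schwarz inequality gives $\sum_R\nu(R)2^{c(R)/2}\le\sqrt t$. Jensen's inequality for $x\mapsto x^{2\alpha}$ finishes the proof. ∎

In the next two lemmas, $\xi_1,\dots,\xi_D$ are independent Bernoulli variables with means $q_j\le1/2$, where $D=0$ is allowed. We put $N=\sum_j\xi_j$ and $w=\mathbb P(N=0)$. Define
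$$c_1=\frac12\Big(\log(1+\eta)-\frac{\eta}{1+\eta}\Big)>0,\qquad \varepsilon_u=c_1^{-1}e^{-c_1u}.$$
The polynomial in Lemma 2 is a Christoffel kernel. For equal means, it is the kernel behind [2, Theorem 23].

**Lemma 2.** *Let $\lambda=\sum_jq_j$ and $u\ge1$. There is a polynomial $Q(\xi)$ of degree at most $(1+\eta)\lambda+u$ such that*
$$|Q(0)|\le1,\qquad \mathbb E[Q^2]\ge w(1-\varepsilon_u),\qquad \mathbb E[NQ^2]\le w\varepsilon_u .$$

*Proof.* Let $r=\lfloor(1+\eta)\lambda+u\rfloor$ and
$$Q=\sum_{|U|\le r}\ \prod_{j\in U}(q_j-\xi_j)\prod_{j\notin U}(1-q_j),$$
where $U$ ranges over subsets of $\{1,\dots,D\}$. The summands are orthogonal. The summand for $U$ has value $\mathbb P(\xi=\mathbf 1_U)$ at zero and second moment $w\,\mathbb P(\xi=\mathbf 1_U)$. Hence $Q(0)=\mathbb P(N\le r)$ and $\mathbb E[Q^2]=w\,\mathbb P(N\le r)$.

On $\{\xi_j=1\}$, the summands for $U$ and $U\cup\{j\}$ cancel whenever $j\notin U$ and $|U|<r$. Those with $j\notin U$ and $|U|=r$ remain, and they do not involve $\xi_j$. Therefore
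$$\mathbb E[\xi_jQ^2]=q_jw\,\mathbb P(N=r,\xi_j=0)\le w\,\mathbb P(N=r+1,\xi_j=1).$$
Summing over $j$ gives $\mathbb E[NQ^2]\le w(r+1)\mathbb P(N>r)$.

Since $r+1\ge(1+\eta)\lambda$ and $r+1\ge u$, Markov's inequality for $(1+\eta)^N$ yields
$$(r+1)\mathbb P(N>r)\le(r+1)(1+\eta)^{-(r+1)}e^{\eta\lambda}\le(r+1)e^{-2c_1(r+1)}\le\varepsilon_u .$$
Both moment bounds follow. ∎

For nearly balanced cuts, Lemma 2 is too wasteful. There we use polynomials with integer roots, as in the discrete moment problem [10, 11].

**Lemma 3.** *Let $\Gamma=\sum_j(1-2q_j)$ and $u\ge1$. There are polynomials $P^\pm(\xi)$ of degree at most $D-\kappa\Gamma+u$ such that $P^-\le\mathbf 1\{N=0\}\le P^+$ on $\{0,1\}^D$ and*
$$\mathbb E\big|P^\pm-\mathbf 1\{N=0\}\big|\le we^{-u}.$$

*Proof.* If $\kappa\Gamma\le u$, take $P^\pm=\prod_j(1-\xi_j)$. Otherwise, put $v=\lfloor\kappa\Gamma\rfloor\ge1$. Since $D\ge\Gamma\ge20v$, we can choose an odd integer $\Delta\in[D/(4v),D/(2v)]$ and an integer $l_0\in[D/4,D/2]$ of either parity. The points $l_i=l_0+i\Delta$, $0\le i<v$, lie in $[D/4,D]$. Define
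$$P(x)=\prod_{l\in\{1,\dots,D\}\setminus\{l_0,\dots,l_{v-1}\}}\Big(1-\frac xl\Big).$$
Its degree is $D-v\le D-\kappa\Gamma+u$, and $P(N)=\mathbf 1\{N=0\}$ unless $N$ is one of the $l_i$.

At $l_i$, exactly $l_i-1-i$ factors are negative. This number has the parity of $l_0-1$, because $\Delta$ is odd. Thus $P(N)$ is a lower bound for $\mathbf 1\{N=0\}$ if $l_0$ is even, and an upper bound if $l_0$ is odd. These two choices are $P^-$ and $P^+$.

The product of $|1-l_i/l|$ over all $l\in\{1,\dots,D\}\setminus\{l_i\}$ equals $\binom D{l_i}^{-1}$. Consequently,
$$\sum_i\binom D{l_i}|P(l_i)|=\sum_i\prod_{i'\ne i}\frac{l_{i'}}{|l_{i'}-l_i|}\le\sum_i\frac{(4v)^{v-1}}{i!\,(v-1-i)!}=\frac{(8v)^{v-1}}{(v-1)!}\le(8e)^v\le e^{4v}.$$

The ratio $\mathbb P(N=l)/w$ is the $l$-th elementary symmetric polynomial in the odds $q_j/(1-q_j)$. Each of these is at most $2q_j$, so their average is at most $1-\Gamma/D$. Maclaurin's inequality gives
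$$\mathbb P(N=l_i)\le w\binom D{l_i}(1-\Gamma/D)^{l_i}\le w\binom D{l_i}e^{-\Gamma/4}.$$
The expected error is therefore at most $we^{4v-\Gamma/4}\le we^{-\Gamma/20}\le we^{-u}$. ∎

**Proof of Proposition 1.** Take $C_0=8/c_1$ and $\alpha=c_1/(4\log2)$. If $k<s$, the claim is trivial, since its left side is at most two. Otherwise, we construct for each leaf a function $L_R\le\mathbf 1_R$ of order at most $k-s$ such that
$$\nu(\mathbf 1_R-L_R)\le4\varepsilon_u\,\nu(R),\qquad u=\frac{k-s-c(R)}4. \tag{6}$$

If $\nu(R)=0$ or $u<1$, then $L_R=0$ will do. In the remaining case, write $q_j=q_j(R)$ and divide the coordinates into three classes:

- $A_1$ contains those with $q_j\ge1/2$, for which $c(q_j)=1$;
- $A_2$ contains those with $q_j<1/2$ and $c(q_j)=1-\kappa(1-2q_j)$;
- $A_3$ contains the rest, for which $c(q_j)=2(1+\eta)q_j$.

Put $\xi_j=\mathbf 1\{x_j\notin R_j\}$ and $N_i=\sum_{j\in A_i}\xi_j$. Under $\nu$, the $\xi_j$ are independent. Take $P^\pm$ from Lemma 3 for $A_2$ and $Q$ from Lemma 2 for $A_3$, and set
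$$L_R=\mathbf 1\{N_1=0\}\,(P^--P^+N_3)\,Q^2 .$$
At every point,
$$L_R\le\mathbf 1\{N_1=N_2=0\}\,(1-N_3)\,Q^2\le\mathbf 1_R.$$
The order of $L_R$ is at most $c(R)+3u+1\le k-s$. The three classes are independent under $\nu$, so
$$\nu(L_R)\ge\nu(R)\big[(1-e^{-u})(1-\varepsilon_u)-2\varepsilon_u\big]\ge\nu(R)(1-4\varepsilon_u).$$
This proves (6).

Since $\varepsilon_u=c_1^{-1}2^{\alpha(c(R)+s-k)}$, Lemma 1 gives
$$\sum_R\nu(\mathbf 1_R-L_R)\le\frac4{c_1}\big(t2^{s-k}\big)^\alpha .$$
The function $\sum_R(\mathbf 1_R-L_R)=1-\sum_RL_R$ has order at most $k$. By (1), the same bound thus holds with $\mu$ in place of $\nu$. Each $g_RL_R$ also has order at most $k$, so
$$|\mu(g_R\mathbf 1_R)-\nu(g_R\mathbf 1_R)|\le\mu(\mathbf 1_R-L_R)+\nu(\mathbf 1_R-L_R).$$
Summing over the leaves proves the claim. ∎

**Proof of Proposition 2.** Write $T=\sum_Rz_R\mathbf 1_R$ and $g_R=z_R^2-2z_Rm$. These functions have order at most $s$ and satisfy $|g_R|\le3B^2$. Moreover,
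$$J_j(T)=\sum_R\mathbb E\big[g_R(\mathbf X)\mathbf 1_R(\mathbf X^{(j)})\big]-\sum_R\mathbb E\big[g_R(\mathbf X)\mathbf 1_R(\mathbf X)\big].$$
The vector $(\mathbf X,X_j')$ is $k$-wise independent, and the events $\{\mathbf X^{(j)}\in R\}$ are the leaves of a tree in these $p+1$ coordinates. By Proposition 1, replacing $\mu$ with $\nu$ changes each sum by at most $3B^2\delta_n$.

Under $\nu$, the pair $(\mathbf X,\mathbf X^{(j)})$ is exchangeable. The difference of the two sums then equals
$$2\,\mathbb E_\nu\big[m(\mathbf X)(T(\mathbf X)-T(\mathbf X^{(j)}))\big]=2\,\mathbb E_\nu\big[T(\mathbf X)(m(\mathbf X)-m(\mathbf X^{(j)}))\big]=2\nu(Th_j).$$
This proves (2).

Let $k\ge2s$. By (1) in $p+1$ coordinates, $I(j)$ may be computed under $\nu$. The map $m\mapsto h_j$ is an orthogonal projection in $L_2(\nu)$, so
$$I(j)=2\nu(h_j^2)=2\nu(mh_j)\le2K^2.$$
As $h_j$ has order at most $s$, (1) allows us to replace $\nu$ by $\mu$ in both expressions. Finally, Proposition 1 applied to $z_Rh_j$ gives $|\mu(Th_j)-\nu(Th_j)|\le2B^2\delta_n$. Together with (2), this proves (3). ∎

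For part (iii) of Theorem 1 we need one more estimate.

**Lemma 4.** *Let $t\ge2$, and let the features be $k$-wise independent with $k\ge\max\{2,\log_2t\}$. For a tree with at most $t$ leaves,*
$$\sum_{j=1}^p\mathbb P\big(\mathbf X\text{ and }\mathbf X^{(j)}\text{ lie in different leaves}\big)\le40\log_2t .$$

*Proof.* The left side equals $\sum_R\mu(R)\lambda(R)$, where $\lambda(R)=\sum_jq_j(R)$. Put $v=\max\{1,\lfloor\frac12\log_2t\rfloor\}$. Then $2v\le k$, $t\le4^{v+1}$ and $v\le\log_2t$. Leaves with $\lambda(R)\le8v$ contribute at most $8v$ in total.

For any other leaf, greedily form $v$ disjoint groups of coordinates whose sums $\lambda_i$ of the $q_j(R)$ are at least $\lambda(R)/(2v)$. This is possible because each group uses at most $\lambda(R)/(2v)+1\le\lambda(R)/v$. Let $N_i$ count the coordinates in group $i$ with $x_j\notin R_j$. Then
$$\mathbf 1_R\le\prod_{i=1}^v(1-N_i/\lambda_i)^2,$$
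and the right side has order at most $2v$. Under $\nu$, the $N_i$ are independent with mean $\lambda_i$ and variance at most $\lambda_i$. By (1), $\mu(R)\le(2v/\lambda(R))^v$, and hence $\mu(R)\lambda(R)\le2v\,4^{1-v}$. These leaves contribute at most $32v$ in total. ∎

**Proof of Theorem 1.** Let $\widehat J_{j,\ell}$ be the Out-of-Bag average for tree $\ell$, so that $I_{n,M}(j)=M^{-1}\sum_\ell\widehat J_{j,\ell}$. Put $B_\ell=\max\{K,\sigma,\sup|T_\ell|\}$, which satisfies $\mathbb E[B_\ell^2]\le b_n$.

Let $\mathcal F_\ell$ be generated by $\Theta_\ell$ and by the in-bag observations and permutations of tree $\ell$. Given $\mathcal F_\ell$, the Out-of-Bag observations are iid copies of $(\mathbf X,Y)$. By (A4),
$$\mathbb E[\widehat J_{j,\ell}\mid\mathcal F_\ell]=J_j(T_\ell).$$

(i) For an uninformative variable, $h_j=0$. Take expectations in (2).

(ii) Take expectations in (3), and use
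$$2\big|\mathbb E\,\mu((T_1-m)h_j)\big|=2\big|\mathbb E\,\mu((m_n-m)h_j)\big|\le2\rho_n\,\mu(h_j^2)^{1/2}=\sqrt{2I(j)}\,\rho_n .$$

(iii) The trees are iid given $\mathcal D_n$, so $\mathbb E\,\mu((m_{n,M}-m_n)^2)\le b_n/M$. Averaging (3) over the trees and using $\mu(h_j^2)\le K^2$ gives
$$\mathbb E\max_j\Big|\frac1M\sum_\ell J_j(T_\ell)-I(j)\Big|\le10b_n\delta_n+2K\rho_n+\frac{2b_n}{\sqrt M}. \tag{7}$$

Given $\mathcal F_\ell$, each summand of $\gamma_n\widehat J_{j,\ell}$ is distributed as
$$\big(T_\ell(\mathbf X)-T_\ell(\mathbf X^{(j)})\big)\big(2Y-T_\ell(\mathbf X)-T_\ell(\mathbf X^{(j)})\big).$$
Its second moment is at most $4B_\ell^2(16B_\ell^2+4\sigma^2)\le80B_\ell^4$ times the probability of a change of leaf. The summand with index $i$ is independent of every other summand except those with indices $\pi_{j,\ell}(i)$ and $\pi_{j,\ell}^{-1}(i)$. By Lemma 4,
$$\sum_j\operatorname{Var}(\widehat J_{j,\ell}\mid\mathcal F_\ell)\le\frac{3\cdot80\cdot40\,B_\ell^4\log_2t_n}{\gamma_n}.$$
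Bounding the maximum by the Euclidean norm, we obtain
$$\mathbb E\max_j|\widehat J_{j,\ell}-J_j(T_\ell)|\le100\,b_n\sqrt{\log_2(t_n)/\gamma_n}.$$
Average over $\ell$ and add (7). ∎

**Proof of Theorem 2.** For a set $U$ of coordinates, write $X^U=\prod_{j\in U}X_j$. For $|A|\le p-1$, summing the mass function over the coordinates outside $A$ gives
$$\mathbb E[X^U\mid\mathbf X_A]=X^U\,\mathbf 1\{U\subseteq A\}+\theta X^{U^c}\,\mathbf 1\{U^c\subseteq A\}.$$
Let $A$ consist of some of the $W_i$ and at most one other feature. Since $s\ge2$, we get $\mathbb E[Y\mid\mathbf X_A]=\beta\sum_{W_i\in A}W_i$, with one exception:
$$\mathbb E[Y\mid W_1,\dots,W_d,Z]=f(\mathbf X):=\theta ZW_1\cdots W_d+\beta\sum_{i=1}^dW_i. \tag{8}$$

Put $\omega=(d^32^d/a_n)^{1/4}\to0$ and $\tau=\omega\beta$. There are at most $3^p$ subcubes with at most $k=p-1$ fixed coordinates, and each has mass at least $2^{-k}$. For a given tree $T$, let $G$ be the event that in every such subcube

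- the number of in-bag observations is between $1/2$ and $3/2$ times its expectation, and
- their mean response is within $\tau$ of the conditional mean of $Y$.

The responses are bounded. By the Chernoff and Hoeffding inequalities, there is an absolute $c_2>0$ with
$$\mathbb P(G^c)\le4\cdot3^p\exp\big(-c_2a_n2^{-k}\tau^2\big)=4\cdot3^p\exp\big(-c_22^{-s-2}d\,\omega^{-2}\big)\longrightarrow0 .$$

Assume that $G$ holds and $\omega\le1/4$. The CART criterion of a cut is $\hat q(1-\hat q)(\bar Y_+-\bar Y_-)^2$, where $\bar Y_\pm$ are the mean responses on the two sides and $\hat q$ is the fraction of observations on one side. Consider a cell in which only some of the $W_i$ are fixed. There, $\hat q\in[1/4,3/4]$ for every cut.

If some $W_i$ is still free, the conditional means on the two sides differ by $2\beta$ for each free $W_i$, and by zero for $Z$ and the $V_i$. The criterion is at least $\frac3{16}(2\beta-2\tau)^2>\tau^2$ in the first case and at most $\tau^2$ in the second. So CART cuts a free $W_i$.

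If all $W_i$ are fixed, the difference is $2\theta\ge2\beta$ for $Z$ and zero for the $V_i$. So CART cuts $Z$. The same reasoning applies for $v_{try}\ge s+2$ under the stated convention, since the candidates then include a free $W_i$ in the first situation and $Z$ in the second.

After $d+1$ levels, the cells are thus exactly the subcubes with $(W_1,\dots,W_d,Z)$ fixed. By (8), $|T-f|\le\tau$ on all of $\{-1,1\}^p$.

If $\theta=1$ and the tree is grown further, then $m=f$ almost surely. Each leaf fixes $(W_1,\dots,W_d,Z)$ and at most $s-1$ of the $V_i$, since these determine the last one. The event $G$ therefore again gives $|T-f|\le\tau$ on the whole cube.

All functions involved are uniformly bounded. It follows that, uniformly in $j$,
$$\mathbb E[I_{n,M}(j)]=\mathbb E[J_j(T)]=J_j(f)+o(1),\qquad \rho_n^2=\mu\big((f-m)^2\big)+o(1)=1-\theta^2+o(1).$$
Since $f$ does not involve the $V_i$, we have $J_j(f)=0$ for these variables. For the others, (8) gives $J_j(f)=\mathbb E[(f(\mathbf X)-f(\mathbf X^{(j)}))^2]$. The variables $W_1,\dots,W_d,Z$ are independent fair signs, so this equals $2\theta^2$ for $Z$ and $2\theta^2+2\beta^2$ for each $W_i$. ∎
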